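# DETONATION IN EXCITATORY NEURAL FIELDS: CRITICAL VOLUME AND A GAP IN THE BLOW-UP EXPONENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the "powder keg" neural field of Qin and Sheremet, the firing rate has a pole at a critical field temperature, and firing depletes the excitability. We ask whether the field can reach the pole before its excitability is used up, on how small a region, and how fast. A detonation is a blow-up of the firing rate at a finite time $T$, with the excitability bounded away from zero. We consider smooth data on a periodic domain of any dimension, without symmetry assumptions. Detonations exist if and only if the connection strength exceeds the threshold current. On a sufficiently large domain, every detonation occupies more than an explicit critical volume, and this volume is sharp. The main result is a gap in the possible rates. Either the peak firing rate is $(T-t)^{-1/2+o(1)}$ and the detonation is stable under perturbation of the data, or the upper growth exponent is at least $2/3$. Both cases occur, and the value $2/3$ is attained. The second case is due to the excitability: for the corresponding equation without it, $u_t=u^2(\Delta u+u)$, the exponent is $1/2$ for all positive periodic solutions in every dimension.

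Short running title: Detonation in Neural Fields

# 1. INTRODUCTION

Qin and Sheremet [2022] describe an excitatory neural field by two state variables, the field temperature $J$ and the excitability $H$. They compare the cortex to a field of powder kegs, in which each explosion heats the neighboring kegs and leaves a spent one behind. Unlike the bounded sigmoids of Wilson-Cowan models, their activation function $N(J)$ is infinite at a critical temperature. They analyze the linearized equations, and suggest that the loss of excitability keeps the nonlinear system globally stable.

The analogy invites a question: can the powder keg field detonate? For spatially uniform states this is a phase plane problem. In an extended field, heating, spreading and depletion compete, and one wants to know how large a detonation must be and whether depletion changes its rate.

A note on terminology. We use "detonation" for a finite-time blow-up of the firing rate during which the excitability stays bounded away from zero. The equations can also fail by "exhaustion", when the excitability approaches zero and the diffusion degenerates. Exhaustion is not studied here.

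Blow-up of the firing rate is well known in integrate-and-fire population models [Cáceres et al., 2011], also with a refractory state [Cáceres and Perthame, 2014, Taillefumier and Whitman, 2022; see the review by Carrillo and Roux, 2025]. Those results concern populations without spatial extent.

The closest earlier work comes from another subject. With the excitability frozen, the leading terms of the Qin-Sheremet model at high firing rates rescale to

$$u_t=u^2(\Delta u+u). \tag{1}$$

This equation was studied by Friedman and McLeod [1986]. In one dimension it governs the curvature of a locally convex curve under curve shortening [Gage and Hamilton, 1986]. Its solutions blow up on sets of positive measure, and can grow faster than $(T-t)^{-1/2}$ [Friedman and McLeod, 1986, Winkler, 2003, 2004]. In one dimension, Angenent [1991] proved that $\max u=o((T-t)^{-1})$ in general [see also Lin et al., 2010], and obtained the exponent $1/2$ under a restriction on the blow-up set. For special one-dimensional data a finer $\log\log$ correction is known [Angenent and Velázquez, 1995, Anada and Ishiwata, 2017].

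These results rest on the comparison principle or on a monotone energy, and depletion destroys both. Depletion is also not a small perturbation. We show that equation (1) has only the exponent $1/2$, in every dimension, while the neural field has a second, faster kind of singularity. No exponent lies strictly between $1/2$ and $2/3$.

The equations, the basic estimates and the results are presented in section 2. The size and rate of detonations are established in section 3, and discussed in section 4. Two technical arguments are given in the appendices.

# 2. THE GOVERNING EQUATIONS AT HIGH FIRING RATES

2.1. **The model.** We use equations (26) of Qin and Sheremet [2022], with their normalization $J_c=\tau_h=M_0=1$, $h_N=h_0$. Lengths are measured in units of $\sqrt{M_2}$, where $M_2$ is the second moment of the connectivity. Thus

$$J_t=\epsilon H(\Delta N+N+Q)-\frac{J}{\tau_j}-j_cN,\qquad H_t=1-H-N,\qquad N=\frac{AJ}{1-J}. \tag{2}$$

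The connection strength $\epsilon$, threshold current $j_c$, susceptibility $A$ and relaxation time $\tau_j$ are positive constants, and the input $Q\ge0$ is constant. The domain is the torus $\Omega=(\mathbb R/L\mathbb Z)^d$, $d\ge1$. Initial data are smooth, with $0\le J_0<1$ and $0<H_0\le1$.

In terms of $u=N+A=A/(1-J)$, equations (2) become

$$a\,u_t=u^2(\Delta u+Wu),\qquad H_t=1+A-H-u, \tag{3}$$

where

$$a=\frac{A}{\epsilon H},\quad V=1-\frac{j_c}{\epsilon H},\quad W=V+\frac fu,\quad f=Q-AV-\frac{1-A/u}{\epsilon\tau_jH}.$$

The second equation expresses $H$ through the past values of $u$, without derivatives. Standard parabolic theory [e.g., Lieberman, 1996] therefore gives a unique smooth solution with $H>0$ on a maximal interval $[0,T)$. On compact subintervals it depends continuously in $C^2$ on the data in $C^3$. The maximum principle gives $N\ge0$, hence $u\ge A$ and $H\le1$.

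The solution *detonates* if $T<\infty$ and $\inf_{\Omega\times[0,T)}H>0$. In that case $u$ is unbounded, since otherwise the Krylov-Safonov and Schauder estimates would continue the solution past $T$. The *detonation zone* $Z$ is the closed set of points having no neighborhood on which $N$ stays bounded. The *exponent* of the detonation is

$$\alpha=\limsup_{t\to T}\frac{\log\max_\Omega N(\cdot,t)}{\log\frac1{T-t}}. \tag{4}$$

2.2. **The local growth rate.** Define

$$z=\frac{u_t}{u},\qquad U(t)=\max_{\Omega\times[0,t]}u,\qquad F(t)=\int_\Omega az=\int_\Omega\left(Wu^2-|\nabla u|^2\right).$$

We call $t$ a *record time* if $\max_\Omega u(\cdot,t)=U(t)$. The estimates below hold on any initial time interval on which

$$H\ge h>0,\qquad\text{provided that}\qquad z(\cdot,0)\ge-K\,U(0)^{3/2}. \tag{5}$$

Every detonation satisfies (5) on $[0,T)$ for some $h$ and $K$. Unless stated otherwise, the positive constants $c,C$ depend only on $h$, $K$, $\Omega$ and the parameters of (2).

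Under (5), the functions $a$, $1/a$, $f$, $W$ and $\partial_HW$ are bounded, $|\partial_uW|\le Cu^{-2}$, and $|H_t|+|a_t|\le Cu$. Differentiating $az=u(\Delta u+Wu)$ in time gives

$$(az)_t=\nabla\cdot(u^2\nabla z)+2az^2+u^2W_t,\qquad |u^2W_t|\le C(u^3+u|z|). \tag{6}$$

Self-amplification contributes $z^2$ and depletion contributes $u^3$. They balance when $z\sim u^{3/2}$, which is the origin of the exponent $2/3$. The first consequence of (6) is a one-sided estimate in the manner of Aronson and Bénilan [1979].

**Lemma 1.** *Under (5), $z\ge-CU^{3/2}$. At every record time with $U\ge C$, the set $\{u\ge cU\}$ has measure at least $c$.*

*Proof.* Consider the minimum of $z$ over $\Omega\times[0,t]$. If it is attained at time $0$, use (5). Otherwise $z_t\le0$ and $\nabla\cdot(u^2\nabla z)\ge0$ at the minimum point. Then (6) gives $z^2\le C(u^3+u|z|)$ there, so $z^2\le CU(t)^3$.

It follows that $\Delta u=az/u-Wu\ge-Cu$ where $u>U^{3/4}$. Hence $\tilde u=\max(u,U^{3/4})$ satisfies $\Delta\tilde u\ge-C\tilde u$ in distributions. At a record time, the mean value inequality for subsolutions gives $U\le C\int\tilde u$. If $U\ge1$ and $cU\ge U^{3/4}$, then

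$$\int\tilde u\le U\,|\{u\ge cU\}|+cU|\Omega|.$$

Taking $c$ small proves the second claim. ∎

2.3. **Summary of the results.** Let $\lambda_d$ be the first Dirichlet eigenvalue of the unit ball in $\mathbb R^d$. For $\epsilon>j_c$, define the critical radius

$$R_c=\sqrt{\frac{\lambda_d}{1-j_c/\epsilon}}.$$

**Theorem 1 (critical volume).** *If $\epsilon\le j_c$, no solution detonates. If $\epsilon>j_c$, the following hold.*

*i) There is a constant $L_d$, depending only on $d$, such that for $L\ge L_dR_c$ every detonation zone has larger volume than a ball of radius $R_c$.*

*ii) Whenever $R_c<R<L/2$, there is a detonation with exponent $1/2$ whose zone lies in a closed ball of radius $R$.*

**Theorem 2 (exponent gap).** *Every detonation is of one of two kinds.*

*i) Prompt: $\max_\Omega N(\cdot,t)=(T-t)^{-1/2+o(1)}$ as $t\to T$.*

*ii) Marginal: $\alpha\ge2/3$.*

*The data that detonate promptly form a $C^3$-open subset of the admissible data, and $T$ is continuous on this subset.*

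In particular, a detonation that is a limit of non-detonating data is marginal, which explains the name.

**Theorem 3 (marginal detonations).** *Let $\epsilon>j_c$.*

*i) There is a spatially uniform detonation with $N\sim\left(\frac{2A}{9\epsilon}\right)^{1/3}(T-t)^{-2/3}$.*

*ii) If $L$ is sufficiently large, there are a marginal detonation and a constant $N_1$ such that, at every $t<T$, the inequality $N\le N_1$ holds on at least half of $\Omega$.*

**Theorem 4 (no depletion).** *Every positive smooth solution of (1) on $\Omega$ blows up at a finite time $T$, and $\max_\Omega u(\cdot,t)=(T-t)^{-1/2+o(1)}$.*

# 3. SIZE AND RATE OF DETONATIONS

3.1. **The critical volume.** Consider a detonation, and choose record times $t_n\to T$. Set $v_n=u(\cdot,t_n)/U(t_n)$. Lemma 1 gives $F\ge-CU^{3/2}$, so

$$\int|\nabla v_n|^2\le\int Vv_n^2+CU(t_n)^{-1/2},\qquad \int v_n^2\ge c.$$

A subsequence converges, weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$, to some $v\ne0$. This limit vanishes almost everywhere outside $Z$, and

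$$0\le\int|\nabla v|^2\le V_T\int v^2,\qquad\text{where } V_T=\limsup_{t\to T}\max_\Omega V. \tag{7}$$

By the strong maximum principle, $N>0$ on $\Omega$ at all times close to $T$. Integrating the equation for $H$ shows that $\max_\Omega H$ stays bounded away from $1$ near $T$. Therefore

$$0\le V_T<1-j_c/\epsilon, \tag{8}$$

and a detonation requires $\epsilon>j_c$.

There is $c_d>0$ such that every subset of $\Omega$ with volume at most $c_dL^d$ has perimeter at least that of the Euclidean ball of equal volume [Morgan and Johnson, 2000]. Choose $L_d$ so that a ball of radius $R_c$ has volume at most $c_dL^d$ whenever $L\ge L_dR_c$. Suppose that $|Z|$ is at most the volume of this ball. Then Schwarz symmetrization of $v$ gives the Faber-Krahn inequality

$$\int|\nabla v|^2\ge\lambda_dR_c^{-2}\int v^2=(1-j_c/\epsilon)\int v^2.$$

This contradicts (7) and (8), and proves Theorem 1(i).

3.2. **The exponent gap.** For equation (1), $F$ is the derivative of the entropy $\int\log u$, and $F'\ge cF^2$ [Gage and Hamilton, 1986]. The resulting bound on $u$ is not sharp, because the entropy includes the quiet part of the domain. We remove that part by cutting off the entropy slightly below the level $u=\sqrt F$. The next lemma, proved in appendix A, shows that little growth is lost in the cutoff. It requires no information on the shape of the active region.

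**Lemma 2.** *Let $C_0\ge1$ and $0<\theta<1$. For all sufficiently large $\Lambda$, depending on $C_0$, $\theta$ and $\Omega$, every $v\in C^2(\Omega)$ with $0<v\le\Lambda$ and $v\Delta v\ge-C_0(1+v^2)$ satisfies*

$$\left|\{v\le1,\ v\Delta v>\Lambda^\theta\}\right|\le\theta.$$

Fix $\kappa\in(\frac12,\frac23)$ and $0<\theta\le\frac12-\frac34\kappa$. Let the "clock" $\Gamma(t)$ be either $F(t)$ or, if $T<\infty$, the function $\max\{F(t),\theta/(T-t)\}$. Where $\Gamma>0$, define

$$\ell=\Gamma^{1/2-\theta},\qquad G(t)=\int_\Omega a\log_+\frac u\ell.$$

**Lemma 3.** *Assume (5). There is $\Gamma_*$, depending also on $\kappa$ and $\theta$, with the following property. On any interval $[t_0,t_1)$ on which $\Gamma\ge\Gamma_*$ and $U\le\Gamma^\kappa$,*

$$\Gamma'\ge c\,\Gamma^2,\qquad G'\le C\theta\,\frac{\Gamma'}{\Gamma}\qquad\text{almost everywhere}, \tag{9}$$

*and*

$$\log U(t)\le\max\left\{\log U(t_0),\ \left(\tfrac12+C\theta\right)\log\Gamma(t)+CG(t_0)+C\right\}. \tag{10}$$

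*The constants $c,C$ do not depend on $\kappa$ or $\theta$.*

*Proof.* The symbol $o(\cdot)$ refers to $\Gamma\to\infty$ with $\kappa,\theta$ fixed. The restriction on $\theta$ gives $U^{3/2}\le\ell^2$, so $az\ge-C\ell^2$ by Lemma 1. Write

$$X=\int_{u\le\ell}az,\qquad Y=\int_{u>\ell}az=F-X,\qquad \mu=\int_{u>\ell}a,\qquad D=\int_\Omega az^2.$$

The Cauchy-Schwarz inequality gives $F^2\le CD$ and $Y^2\le\mu D\le CD$. Both $\Gamma$ and $G$ are locally Lipschitz, and almost everywhere

$$G'=Y-\left(\tfrac12-\theta\right)\mu\frac{\Gamma'}{\Gamma}+o(\Gamma). \tag{11}$$

The last term comes from $a_t$, and is bounded by $CU\log\Gamma$.

At almost every time with $\Gamma=\theta/(T-t)>F$, we have $\Gamma'=\Gamma^2/\theta$ and $Y\le F+C\ell^2$. Hence $G'\le2\Gamma=2\theta\,\Gamma'/\Gamma$, which proves (9) at these times.

At almost every other time, $\Gamma=F$ and $\Gamma'=F'$. Integrating (6) and using $3\kappa<2$,

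$$F'\ge2D-C\left(F^{3\kappa}+F^\kappa\sqrt D\right)\ge2(1-\theta)D\ge cF^2. \tag{12}$$

The function $v=u/\ell$ satisfies $v\le F$ and

$$v\Delta v=az/\ell^2-Wv^2\ge-C(1+v^2).$$

Apply Lemma 2 with $\Lambda=F$ and with $\theta^2$ in place of $\theta$. On $\{u\le\ell\}$, apart from a set of measure at most $\theta^2$, we obtain

$$|az|\le\ell^2\left(F^{\theta^2}+C\right)=o(F).$$

On the exceptional set we use the Cauchy-Schwarz inequality. Thus

$$|X|\le o(F)+C\theta\sqrt D\le C\theta\sqrt D.$$

Now insert (12) in (11), and use $(1-2\theta)(1-\theta)\ge1-3\theta$ and $\mu D\ge Y^2$:

$$G'\le Y-\frac{Y^2}{F}+\frac{3\theta\mu D}{F}+o(F)=\frac{XY+3\theta\mu D}{F}+o(F)\le C\theta\frac DF\le C\theta\frac{F'}F.$$

This proves (9).

To prove (10), suppose $U(t)>U(t_0)$. Then $U(t)=U(s)$ for a record time $s\in(t_0,t]$. Since $\Gamma$ increases, we may assume $U(s)>\Gamma(s)^{1/2}$, so that $U(s)$ is large. Lemma 1 and (9) give

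$$c\log\frac{cU(s)}{\Gamma(s)^{1/2}}\le G(s)\le G(t_0)+C\theta\log\Gamma(s),$$

and (10) follows. ∎

*Proof of the dichotomy in Theorem 2.* Suppose $\alpha<2/3$. Choose $\kappa$ with $\max(\alpha,\frac12)<\kappa<\frac23$, and let $\Gamma=\max\{F,\theta/(T-t)\}$. For each small $\theta$, the hypotheses of Lemma 3 hold on some interval $[t_0,T)$.

Integrating $\Gamma'\ge c\Gamma^2$ gives $\Gamma\le C/(T-t)$. Then (10) gives $\alpha\le\frac12+C\theta$. Since $\theta$ is arbitrary, $\alpha\le\frac12$.

Conversely, $y(t)=\max_\Omega u(\cdot,t)$ is unbounded and satisfies $y'\le Cy^3$ almost everywhere. Hence $y\ge c(T-t)^{-1/2}$ at all times, and the detonation is prompt. ∎

*Proof of Theorem 4.* Comparison with uniform solutions gives $T<\infty$ and $u\ge\min u(\cdot,0)$. Here $a=W=1$, so (6) has no error term. Consequently $z\ge-C$ and $F'=2D\ge cF^2$, and the second claim of Lemma 1 still holds.

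It follows that $(\int\log u)'=F\le C/(T-t)$. Lemma 1 then gives $\log U\le C\log\frac1{T-t}$ near $T$. Thus there is $\kappa\ge1$ such that, for each small $\theta$, the clock $\Gamma=\max\{F,\theta/(T-t)\}$ satisfies $U\le\Gamma^\kappa$ near $T$.

In the proof of Lemma 3, the restrictions on $\kappa$ served three purposes. They controlled the errors in (11) and (12), which now vanish. They gave $az\ge-C\ell^2$, which now follows from $z\ge-C$. They also gave $v\le F$; now $v\le F^\kappa$, and we apply Lemma 2 with $\Lambda=F^\kappa$ and $\theta^2/\kappa$ instead. Hence (9) and (10) hold for every small $\theta$, and the preceding proof applies. ∎

3.3. **Prompt detonations.** Lemma 3 also gives a criterion that predicts a detonation before it happens.

**Lemma 4 (ignition).** *Given $h$ and $K$, there are $\gamma>0$ and $F_*$ with the following property. Suppose that $z(\cdot,0)\ge-KU(0)^{3/2}$, that $H\ge2h$ on $[0,t_0]$ for some $t_0<T$, and that*

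$$F(t_0)\ge F_*,\qquad U(t_0)\le F(t_0)^{1/2+\gamma}. \tag{13}$$

*Then the solution detonates promptly, and $T-t_0\le C/F(t_0)$. Moreover, $H\ge h$ and $U\le C(T-t)^{-3/5}$ on $[t_0,T)$.*

*Proof.* Use Lemma 3 with $\Gamma=F$, $\kappa=3/5$ and $\theta=\gamma\le1/20$, and take $F_*\ge2\Gamma_*$. Let $[t_0,t_1)\subset[t_0,T)$ be the maximal interval on which

$$H>h,\qquad F>\tfrac12F(t_0),\qquad U<F^{3/5}.$$

On this interval $F'\ge cF^2$. Hence $F$ increases, $t_1-t_0\le C/F(t_0)$, and $F\le C/(t_1-t)$. It follows that $\int_{t_0}^{t_1}U\,dt\le CF_*^{-2/5}$. Since $H_t\ge-u$, we have $H\ge3h/2$ if $F_*$ is large.

By (13), $G(t_0)\le C\gamma\log F(t_0)$. So (10) gives $U\le CF^{1/2+C'\gamma}$, with $C'$ independent of $\gamma$. Fix $\gamma$ so that $C'\gamma\le1/20$, and then take $F_*$ large. This yields $U\le\frac12F^{3/5}$.

None of the three inequalities can therefore fail at $t_1$, and $t_1=T<\infty$. The solution detonates with $\alpha\le3/5$, so the detonation is prompt. ∎

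3.3.1. *Stability.* We complete the proof of Theorem 2. Given a prompt detonation, set $h=\frac13\inf H$, and choose $K$ so that the initial inequality in (5) is strict. Fix $\nu$ with $1/(1+2\gamma)<\nu<1$.

There are times arbitrarily close to $T$ at which $F>(T-t)^{-\nu}$. Otherwise

$$\int_\Omega a|z|\le F+CU^{3/2}$$

would be integrable in time, because $U^{3/2}=(T-t)^{-3/4+o(1)}$. Then $\int\log u$ would be bounded, contrary to Lemma 1.

Since $\nu(\frac12+\gamma)>\frac12$, both inequalities in (13) are strict at any such time $t_0$ close enough to $T$. By continuous dependence on $[0,t_0]$, Lemma 4 applies to all nearby data. They detonate promptly, within time $C/F(t_0)$ after $t_0$. Letting $t_0\to T$ along these times proves the continuity of $T$. ∎

3.3.2. *Localized stimuli.* Let $H_0\in(j_c/\epsilon,1]$ and $m\ge A$ be constants, and suppose

$$\sqrt{\lambda_d/V(H_0)}<R_1<L/2.$$

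Take the first Dirichlet eigenfunction of a ball slightly smaller than $B_{R_1}$, extend it by zero, and mollify it. This gives a smooth nonzero $\varphi\ge0$, supported in $B_{R_1}$, with $\Delta\varphi+V(H_0)\varphi\ge c\varphi$. Consider the data

$$u(\cdot,0)=m+\beta\varphi,\qquad H(\cdot,0)=H_0,\qquad \beta\ge0. \tag{14}$$

At $t=0$ we have $az\ge u(c\beta\varphi-C)$, with constants independent of $\beta$. For large $\beta$ it follows that

$$z(\cdot,0)\ge-CU(0),\qquad F(0)\ge c\beta^2,\qquad U(0)\le C\beta.$$

Lemma 4 applies with $t_0=0$ and $h=H_0/2$. Thus, for large $\beta$, the solution detonates promptly, and

$$T\le C\beta^{-2},\qquad H\ge H_0/2,\qquad U(t)\le C(T-t)^{-3/5}. \tag{15}$$

To prove Theorem 1(ii), take $H_0=1$, $m=A$ and $R_c<R_1<R$. Appendix B shows that (15) keeps $u$ bounded outside $B_R$ when $\beta$ is large. ∎

3.4. **Marginal detonations.** Let $H_c=j_c/\epsilon<1$. This is the excitability at which $V$ changes sign.

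3.4.1. *Homogeneous solutions.* For uniform solutions, introduce $\rho=1/u$ and a new time $s$, with $ds=u\,dt$. Equations (3) become

$$\rho_s=-\frac{V+\rho f}{a},\qquad H_s=-1+\rho(1+A-H),\qquad t_s=\rho.$$

This system is smooth across $\rho=0$. Its solution through $(\rho,H,t)=(0,H_c,T)$ at $s=0$ satisfies

$$H=H_c-s+O(s^3),\qquad \rho=\frac{\epsilon s^2}{2A}+O(s^3),\qquad T-t=-\frac{\epsilon s^3}{6A}+O(s^4).$$

For small $s<0$ it is an admissible solution of (2). Eliminating $s$ proves Theorem 3(i).

3.4.2. *Inhomogeneous solutions.* We obtain Theorem 3(ii) from the weakest stimulus of the form (14) that detonates within a given time. In this subsection $c$ and $C$ depend only on the parameters of (2).

Let $P(H)=\int_{H_c}^HV$, which is comparable to $(H-H_c)^2$ on $[H_c/2,1]$. While $H\ge H_c/2$, equations (3) give

$$(\Delta H)_t=-\Delta H-\Delta u,\qquad P(H)_t=-Vu+O(1),\qquad -(a/u)_t=\Delta u+Vu+O(1).$$

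The unbounded terms in $u$ cancel in the sum. Thus $S=\Delta H+P(H)-a/u$ satisfies $S_t=-S+O(1)$. For constant $H_0$, and with $a_0=A/(\epsilon H_0)$, we conclude that

$$\Delta H+P(H)-\frac au=P(H_0)-\frac{a_0}{u(\cdot,0)}+O(t). \tag{16}$$

In (14) take

$$H_0=H_c+b\eta,\qquad m=\eta^{-2},$$

and set $t_*=c_1\eta^3$. The numbers $c_1,b,\eta\in(0,1)$ will be chosen small, in this order. After that we fix $\varphi$ and take $L$ large. The following estimates are uniform in $\beta\ge0$.

*i) There is no exhaustion up to time $t_*$.* Suppose that $H\ge H_c/2$ and $u\ge\frac12\eta^{-2}$ up to some time $t\le t_*$. Evaluating (16) at a spatial minimum of $H$ gives $P(\min H)\le C\eta^2$. Hence $H\ge H_c-C\eta$ and $W\ge-C\eta$.

Comparison with the equation $y'=-C\eta y^3$ now gives $u^{-2}\le\eta^4(1+Cc_1)$. For small $c_1$ and $\eta$, these bounds improve both assumptions. By continuity,

$$H\ge H_c-C\eta,\qquad u\ge\tfrac34\eta^{-2}\qquad\text{for } t<\min(T,t_*). \tag{17}$$

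*ii) If $T\le t_*$, then $T<t_*/2$.* By (17), such a solution detonates, and $H_t\le-\frac12\eta^{-2}$. Take $b\le c_1/8$. If $T\ge t_*/2$, then

$$\limsup_{t\to T}\max_\Omega H\le H_c-c_1\eta/8.$$

This gives $V_T<0$, contrary to (8).

*iii) At least half of the field has a bounded firing rate.* Integrate (16) over $\Omega$, and use $P\ge0$ and $a\le a_0(1+C\eta)$. For $t<\min(T,t_*)$,

$$\frac1{|\Omega|}\int_\Omega\frac1u\ \ge\ \eta^2\left(1-\frac{|\operatorname{supp}\varphi|}{|\Omega|}-Cb^2-C\eta\right)\ \ge\ \frac9{10}\eta^2, \tag{18}$$

if $b$ and $\eta$ are small and $L$ is large. By (17), $1/u\le\frac43\eta^2$ everywhere. So (18) forces $u\le10\eta^{-2}$ on at least half of $\Omega$.

*iv) The threshold solution is marginal.* Let $I=\{\beta\ge0:T(\beta)\le t_*\}$. This set is closed by continuous dependence, and contains all large $\beta$ by (15). It does not contain $0$, because for $\beta=0$ the solution is uniform and (18) bounds it. Therefore $\beta_*=\min I$ is positive.

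The solution with $\beta=\beta_*$ detonates before $t_*/2$. If it were prompt, Theorem 2 would place slightly smaller values of $\beta$ in $I$. It is therefore marginal. Together with step iii), this proves Theorem 3(ii). ∎

# 4. DISCUSSION

The loss of excitability does not keep all solutions of the powder keg model bounded. Some data detonate whenever $\epsilon>j_c$, whatever the susceptibility, leak and input. Our examples start at high firing rates, and we make no claim about small perturbations of an equilibrium.

A detonation cannot be confined to a point. In the original units, the critical radius is

$$R_c=\sqrt{\frac{\lambda_dM_2}{1-j_c/\epsilon}}.$$

In a large two-dimensional field, the zone therefore has area greater than $\pi\lambda_2M_2/(1-j_c/\epsilon)$, where $\pi\lambda_2\approx18.17$. This area depends only on the range of the connections and on the ratio $j_c/\epsilon$.

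Depletion either leaves the exponent $1/2$ unchanged or raises it to at least $2/3$. It may seem surprising that a damping mechanism produces the stronger singularity. The uniform solution shows why. At threshold the net gain $V$ vanishes just as the temperature becomes critical, so the field needs more time to complete the detonation from a given firing rate. Equivalently, it fires faster at a given time before $T$.

Several questions remain open. For the inhomogeneous marginal detonations we have proved only $\alpha\ge2/3$, with $\alpha$ an upper limit. We have not determined their zones, or shown that all marginal detonations are unstable. We also do not know which exponents above $2/3$ occur, or how solutions should be continued after detonation or exhaustion.

### APPENDIX A. PROOF OF LEMMA 2

The argument combines a growth lemma of the type used by Landis [1998] with a count of scales, as in the Marcinkiewicz integral [Stein, 1970]. It shows that $v\le2$ on a relatively large ball around most points of $E=\{v\le1\}$. Constants here may depend on $C_0$, $\theta$ and $\Omega$, but not on $v$ or $\Lambda$.

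*i) Points of low density.* Fix $\eta\in(0,1)$ with $5^d\eta|\Omega|\le\theta/3$. Fix $r_0<L/8$ with $2C_0r_0^2\le2^{-d-1}\eta$. Let $E^*$ be the closed set of $x\in E$ such that

$$|E\cap B(x,r)|\ge\eta|B(x,r)|\qquad\text{for all } 0<r\le r_0.$$

The Vitali covering lemma gives $|E\setminus E^*|\le5^d\eta|\Omega|\le\theta/3$. We may assume that $E^*$ is nonempty, and write $\delta(y)=\operatorname{dist}(y,E^*)$.

*ii) One step of decay.* The function $p=(v-1)_+$ satisfies $\Delta p\ge-2C_0(1+p)$ in distributions. Therefore, for $s\le r_0$,

$$p(y)\le\frac1{|B(y,s)|}\int_{B(y,s)}p+C_0s^2\Big(1+\sup_{B(y,s)}p\Big).$$

If $\delta(y)\le s/2$, then $p$ vanishes on a fraction at least $2^{-d}\eta$ of $B(y,s)$. In that case

$$p(y)\le q\max\Big(1,\sup_{B(y,s)}p\Big),\qquad q=1-2^{-d-1}\eta. \tag{19}$$

*iii) Few scales are porous.* Choose an integer $k$ with $q^{k\theta/8}\le\frac12$, and put $r_i=2^{-i}r_0$. Call the scale $i\ge1$ *porous* for $x\in E^*$ if some $y\in B(x,r_i)$ has $\delta(y)>r_i/(4k)$. In that case

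$$B\left(y,\frac{r_i}{8k}\right)\subset B(x,2r_i)\cap Y_i,\qquad Y_i=\left\{\frac{r_i}{8k}<\delta<2r_i\right\}.$$

By Fubini's theorem, the points $x$ for which $i$ is porous form a set of measure at most $(16k)^d|Y_i|$. Each point of $\Omega$ lies in a bounded number of the sets $Y_i$. Hence the integral over $E^*$ of the number of porous scales is at most $C$.

Let $n=\lceil\frac\theta4\log_2\Lambda\rceil$. Let $E^{**}$ be the set of $x\in E^*$ with at most $n/2$ porous scales among $1,\dots,n$. Then $|E^*\setminus E^{**}|\le C/n\le\theta/3$ for large $\Lambda$.

*iv) Decay across the other scales.* For $x\in E^{**}$, put $\Pi(r)=\max(1,\sup_{B(x,r)}p)$. If $i$ is not porous, apply (19) $k$ times with $s=r_i/(2k)$. This gives

$$\Pi(r_{i+1})\le\max\left(1,q^k\Pi(r_i)\right).$$

At a porous scale, $\Pi(r_{i+1})\le\Pi(r_i)$. Hence $\Pi(r_{n+1})\le\max(1,q^{kn/2}\Lambda)=1$. In other words, $v\le2$ within distance $r=r_{n+1}\ge c\Lambda^{-\theta/4}$ of $E^{**}$.

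*v) Conclusion.* If $E^{**}$ is empty we are done. Otherwise let $\chi=(1-\operatorname{dist}(\cdot,E^{**})/r)_+$. Integration by parts gives

$$\int\chi^2v\Delta v\le\int v^2|\nabla\chi|^2\le4|\Omega|r^{-2}\le C\Lambda^{\theta/2}.$$

On the support of $\chi$ we have $v\Delta v+5C_0\ge0$. By Chebyshev's inequality, the part of $E^{**}$ on which $v\Delta v>\Lambda^\theta$ has measure at most $C\Lambda^{-\theta/2}$. This is at most $\theta/3$ for large $\Lambda$. Adding the three exceptional sets proves the lemma. ∎

### APPENDIX B. CONFINEMENT OF THE DETONATION IN THEOREM 1(ii)

Consider the data (14) with $H_0=1$ and $m=A$. By (15), we have $a_0\le a\le2a_0$ and $W\le C_0$, where $a_0=A/\epsilon$ and $C_0>0$ is independent of $\beta$.

Choose a smooth $\chi:\Omega\setminus B_{R_1}\to[0,1]$ such that $\chi=1$ on $\partial B_{R_1}$, $\chi=0$ outside $B_R$, and $\Delta\chi\le-4C_0$ wherever $\chi\ge\frac14$. For example, take $1-k(|x|-R_1)^2$ with $k$ large, and flatten it below the level $\frac14$.

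Define $g(p)>0$ for $p\in\mathbb R$ by $g+\log g=p$. Then

$$g'=\frac g{1+g},\qquad g''=\frac{g'}{(1+g)^2},\qquad \frac p2\le g\le\min\{e^p,\max(1,p)\}.$$

With $\sigma=(T-t)^{-2/3}$, set

$$\bar u=A+1+C_2t+g(p),\qquad p=\sigma\,(\chi-\xi),\qquad \xi(t)=\frac12-C_1\int_0^t\sigma\,dt'.$$

The constants are fixed by

$$a_0(C_1-1)=(A+2)^2\max|\nabla\chi|^2,\qquad a_0C_2=C_0(A+3)^3+2.$$

For large $\beta$ the time $T$ is small. We may therefore assume that $\xi\ge\frac13$, that $C_2T\le1$, and that $\sigma$ is as large as needed. Then $\bar u\le(A+2)(1+g)$. Since $p_t=\frac23\sigma^{3/2}p+C_1\sigma^2$, we can estimate

$$a\bar u_t-\bar u^2(\Delta\bar u+C_0\bar u)\ \ge\ a_0C_2+g'\left[ap_t-(A+2)^2\sigma^2|\nabla\chi|^2\right]-\bar u^2\left[g'\sigma\Delta\chi+C_0\bar u\right]. \tag{20}$$

The right-hand side is positive in each of three ranges.

*i) $p\ge1$.* Here $p_t\ge(C_1-1)\sigma^2$, so the first bracket is nonnegative. Also $\chi\ge\frac14$, $g'\ge\frac12$ and $\bar u\le2\sigma$, so the second bracket is nonpositive.

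*ii) $-\sqrt\sigma\le p<1$.* Again $p_t\ge(C_1-1)\sigma^2$ and $\chi\ge\frac14$. Now $\bar u\le A+3$, so the last term of (20) is at least $-C_0(A+3)^3$.

*iii) $p<-\sqrt\sigma$.* The terms containing $g'$ are $O(\sigma^{5/2}e^{-\sqrt\sigma})$, and their sum is at most $1$ in absolute value. The term $-C_0\bar u^3$ is again at least $-C_0(A+3)^3$.

At $t=0$ we have $u=A<\bar u$ outside $B_{R_1}$. On $\partial B_{R_1}$ we have $\bar u>\sigma/4\ge U$, by (15). At a first interior contact point we would have $u_t\ge\bar u_t$ and

$$au_t\le\bar u^2(\Delta\bar u+C_0\bar u)<a\bar u_t,$$

which is impossible. Hence $u<\bar u$ outside $B_{R_1}$ for all $t<T$. Outside $B_R$ we have $p<0$, and so $u\le A+3$ there. ∎
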